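# Minimax mean integrated squared error of estimators based on truncated wavelet coefficients with non-Gaussian long memory data

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the errors in a fixed-design regression are a function $G$, of Hermite rank $m$, of a Gaussian sequence with covariances of order $k^{-\alpha}$, where $m\alpha<1$. Li and Xiao (2007) showed that wavelet thresholding estimates an $r$ times differentiable mean function with mean integrated squared error (MISE) of order $n^{-2rm\alpha/(2r+m\alpha)}$. We determine how much better any function of the same empirical wavelet coefficients, taken up to resolution $P$, can do. We assume that the error law is known, that $G$ is smooth and nonlinear, that the Gaussian sequence satisfies regularity conditions met by fractional Gaussian noise, and that $P\to\infty$, $P$ divides $n$ and $P\le n^{1-\delta}$. For $m\ge2$, the minimax MISE has order $P^{-2r}+(n^{m\alpha}P^{1-m\alpha})^{-2r/(2r+1)}$, which improves on thresholding whenever the number of retained levels tends to infinity. For $m=1$, let $d$ be the degree of the next term in the Hermite expansion of $G$, and suppose $(d-1)\alpha<1$. Then the rate of Li and Xiao cannot be improved until $P$ exceeds an explicit power of $n$ depending on $d$, and we find the faster minimax rate beyond that point.

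**Keywords** Minimax lower bound · Empirical wavelet coefficients · Long-range dependence · Hermite rank · Control variates · Gaussian integration by parts

## 1 Introduction

We study the regression model

$$Y_k=g(x_k)+G(\xi_k),\qquad x_k=k/n,\quad k=1,\dots,n. \tag{1}$$

Here $g$ is an unknown function with $r$ bounded derivatives, $\{\xi_k\}$ is a standardized stationary Gaussian sequence whose covariances decay like $k^{-\alpha}$, $0<\alpha<1$, and $EG(\xi_1)=0$.

For Gaussian errors, the optimal order of the MISE is $n^{-2r\alpha/(2r+\alpha)}$; see Hall and Hart (1990), Wang (1996) and Johnstone and Silverman (1997). Feng and Beran (2013) found the corresponding optimal rate for linear processes with non-Gaussian innovations. Under a random design much of the effect of long memory disappears (Yang, 2001; Kulik and Raimondo, 2009). For nonlinear $G$ in (1), the results we know concern particular estimators, such as the kernel M-estimators of Beran, Ghosh and Sibbertsen (2003).

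Li and Xiao (2007) analysed a hard thresholding estimator with primary resolution $p$ and $q$ further levels. When $G$ has Hermite rank $m$ and $m\alpha<1$, they obtained a MISE expansion of the form

$$C(p/n)^{m\alpha}+C'p^{-2r}, \tag{2}$$

whose smallest order is $n^{-2rm\alpha/(2r+m\alpha)}$. Beran and Shumeyko (2012) showed, for Gaussian errors, that no choice of levels and thresholds improves this order, and they optimized the constants.

The number $q$ does not appear in (2). For smooth $g$ the coefficients at the fine levels are almost pure noise, and thresholding removes them. We ask whether anything is lost in this way: what is the smallest worst-case MISE among all functions of the coefficients from which the estimator is computed?

We find its exact order for known, smooth, nonlinear $G$, under condition (A) of Sect. 3 and one further restriction when $m=1$. For $m\ge2$, each additional level lowers the order of the minimax risk by a fixed factor. For $m=1$, the order stays at $n^{-2r\alpha/(2r+\alpha)}$ over a long range of levels and then starts to fall. The point where it starts is governed by the second nonzero term in the Hermite expansion of $G$. This term plays no part in the limit theory of the individual coefficients, which in this case are asymptotically Gaussian (Taqqu, 1975). The lower bounds hold for each fixed error law that satisfies the assumptions.

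The source of the improvement is as follows. A slow excursion of $\{\xi_k\}$ moves the local mean of the data, just as $g$ does. When $G$ is nonlinear, it also changes the local moments of the fine-level coefficients, and a smooth $g$ hardly affects these. We construct a polynomial in differences of the scaling coefficients whose subtraction removes the long memory. A bound on the Fisher information then shows that no method has a better rate.

Section 2 introduces the notation and the estimators. Section 3 states the results and compares them with earlier work, and Sect. 4 contains the proofs. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $g$.

## 2 Notations and estimators

Let $\phi$ and $\psi$ be the compactly supported father and mother wavelets of an orthonormal multiresolution analysis, with $\int\phi=1$ and $\phi=0$ outside $(0,L]$ for an integer $L$. We assume either that they are continuous or that they are the left-continuous Haar functions. For an integer $p\ge1$ and $p_i=p2^i$, put $\phi_j(x)=p^{1/2}\phi(px-j)$, $\psi_{ij}(x)=p_i^{1/2}\psi(p_ix-j)$ and

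$$\hat b_j=\frac1n\sum_{k=1}^nY_k\phi_j(x_k),\qquad \hat b_{ij}=\frac1n\sum_{k=1}^nY_k\psi_{ij}(x_k),\qquad j\in\mathbb Z,\ 0\le i<q. \tag{3}$$

The estimator of Li and Xiao keeps the $\hat b_j$ and applies level-dependent hard thresholds to the $\hat b_{ij}$.

Write $P=p2^q$ and $N=n/P$. By the two-scale relations, the family (3) and the family

$$S_l=\frac1N\sum_{k=1}^nY_k\,\phi(k/N-l),\qquad l\in\mathbb Z,$$

are linear functions of each other. Fix an integer $r\ge1$ and a constant $C_1>0$, and let $\mathcal F$ be the set of $g\in C^r[0,1]$ with $\max_{0\le i\le r}\|g^{(i)}\|_\infty\le C_1$. We are interested in

$$\mathcal R_n=\inf_{\tilde g}\ \sup_{g\in\mathcal F}\ E\int_0^1(\tilde g-g)^2,$$

where the infimum is over all estimators that are measurable functions of (3).

Let $H_k$ be the $k$th Hermite polynomial and $J(k)=E[G(\xi_1)H_k(\xi_1)]$. For the smooth functions considered below, $J(k)=EG^{(k)}(\xi_1)$. Define

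$$m=\min\{k\ge1:J(k)\ne0\},\qquad d=\min\{k\ge2:J(k)\neq0\}.$$

Thus $m$ is the Hermite rank, and $d$ is finite when $G$ is nonlinear. Put

$$\tau=N^{-\alpha/2},\qquad \Lambda=\begin{cases}\tau^{1-d},&m=1,\\ 1,&m\ge2,\end{cases}\qquad v=\tau^{2m}\Lambda^2=\begin{cases}N^{(d-2)\alpha},&m=1,\\ N^{-m\alpha},&m\ge2.\end{cases}$$

Let $\Delta^r$ be the $r$th forward difference in $l$, and let $\hat Z_l=\tau^{-m}\Delta^rS_l$. The upper bounds are attained by one of the estimators

$$\tilde g_0(x)=\sum_l\kappa_l(x)S_l,\qquad \tilde g_1(x)=\sum_l\kappa_l(x)\big(S_l-v^{1/2}\hat W_l\big). \tag{4}$$

The $\kappa_l$ are the smoothing weights of Lemma 4.5. The correction $\hat W_l$ is the polynomial of Lemma 4.3, evaluated at $\hat Z_l,\hat Z_{l+1},\dots$. Its degree and its number of variables do not depend on $n$.

## 3 Main results

The following assumptions are called condition (A).

**(A1)** The sequence $\{\xi_k\}$ is stationary Gaussian with mean 0 and variance 1. Its covariance satisfies $\rho(k)\sim C_0k^{-\alpha}$ and $|\rho(k+1)-\rho(k)|\le Ck^{-\alpha-1}$, where $C_0>0$ and $0<\alpha<1$. It has a spectral density with $f(\lambda)\ge c|\lambda|^{\alpha-1}$ for $0<|\lambda|\le\pi$.

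**(A2)** The function $G$ is nonlinear and infinitely differentiable, with $|G^{(j)}(x)|\le K_je^{K_j|x|}$ for some constants $K_j$, $j\ge0$. Moreover $EG(\xi_1)=0$ and $m\alpha<1$.

**(A3)** $P\to\infty$, $P$ divides $n$, and $P\le n^{1-\delta}$ for a fixed $\delta>0$.

Fractional Gaussian noise with Hurst index $1-\alpha/2$ satisfies (A1). We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for all large $n$.

**Theorem 3.1** *Assume (A), $m=1$ and $(d-1)\alpha<1$. Then*

$$\mathcal R_n\asymp P^{-2r}+\min\left\{n^{-2r\alpha/(2r+\alpha)},\ \left(\frac{n^{(d-2)\alpha}}{P^{1+(d-2)\alpha}}\right)^{2r/(2r+1)}\right\}. \tag{5}$$

*In particular, put*

$$\beta=1-\frac{2r(1-\alpha)}{(2r+\alpha)\{1+(d-2)\alpha\}}.$$

*Then $\mathcal R_n\asymp n^{-2r\alpha/(2r+\alpha)}$ when $n^{\alpha/(2r+\alpha)}\le P\le n^\beta$, and $\mathcal R_n=o(n^{-2r\alpha/(2r+\alpha)})$ if and only if $P/n^\beta\to\infty$.*

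*Remark 3.1* The restriction $(d-1)\alpha<1$ is automatic if $J(2)\ne0$. The last term in (5) is then $P^{-2r/(2r+1)}$, the rate for $P$ independent observations of unit variance. For example, take lognormal errors, $G(x)=e^x-e^{1/2}$, with $r=2$ and $\alpha=1/2$. The minimax MISE has order $n^{-4/9}$ for $n^{1/9}\le P\le n^{5/9}$, and order $P^{-4/5}$ for $n^{5/9}\le P\le n^{1-\delta}$.

For $G(x)=x^3$ and $\alpha<1/2$ we have $d=3$, and the order beyond $n^\beta$ is $(n^\alpha/P^{1+\alpha})^{2r/(2r+1)}$. For given $P$ this increases with $n$. Averaging more observations into each coefficient makes the coefficients more nearly Gaussian, and in this range the resulting loss outweighs the reduction in variance.

**Theorem 3.2** *Assume (A) and $m\ge2$. Then*

$$\mathcal R_n\asymp P^{-2r}+\left(n^{m\alpha}P^{1-m\alpha}\right)^{-2r/(2r+1)}. \tag{6}$$

*Remark 3.2* The variance of a coefficient at the finest retained level has order $n^{-m\alpha}P^{m\alpha-1}$. The second term of (6) is the minimax rate for white noise of this variance, although the coarser coefficients are noisier. By the inequality of arithmetic and geometric means, (6) implies

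$$\mathcal R_n\le C\,2^{-2rq(1-m\alpha)/(2r+1)}\left\{(p/n)^{m\alpha}+p^{-2r}\right\}.$$

Li and Xiao (2007) require $q\to\infty$. So, under (A) with $m\ge2$, the order of (2) can be improved for every such choice of $p$ and $q$, without computing any new coefficient.

For $m=1$, their theorem on piecewise smooth functions requires $P/n^{2r\alpha/(2r+\alpha)}\to\infty$. Since $\beta\ge(2r+1)\alpha/(2r+\alpha)$, Theorem 3.1 gives a range of such $P$ in which no function of (3) has a better worst-case rate on any class containing $\mathcal F$.

*Remark 3.3* The closest precedent for the upper bounds concerns the Rosenblatt process. Tudor and Viens (2009) showed that its centred and rescaled quadratic variation converges to the terminal value of the process itself, so that fine increments reveal coarse noise. Čoupek, Kříž and Maslowski (2025) estimated a drift parameter consistently on a bounded time interval under such noise. The correction in (4) carries this idea to errors of any Hermite rank, without passing to a limit process. To reach the exact rate it must cancel every long memory component, and not only the leading one.

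*Remark 3.4* The polynomial in (4) depends on $G$ and $\rho$, and we do not claim an adaptive estimator. If $m=1$ and $(d-1)\alpha\ge1$, the proofs still give the upper bound in (5). They give the lower bound with $d$ replaced by any integer $d'\ge2$ such that $(d'-1)\alpha<1$. These bounds do not match for large $P$, and we leave the exact order in that case open.

## 4 Proofs

Put

$$P_0=n^{m\alpha/(2r+m\alpha)},\qquad P_1=(P/v)^{1/(2r+1)},\qquad P_*=\min\{P,\max(P_0,P_1)\}.$$

Both theorems amount to $\mathcal R_n\asymp P_*^{-2r}$. After a moment bound, Lemmas 4.2–4.5 prepare the upper bound and Lemmas 4.6 and 4.7 the lower bound.

Condition (A) is assumed throughout, and $n$ is large. "Fixed" means independent of $n$, "bounded" means bounded uniformly in $n$, and $\|\cdot\|_s$ is the $L^s$ norm of a random variable. Using (A3), choose fixed integers $K$ and $D\ge d$ with

$$(K+1)\alpha>1,\qquad \tau^{D+1-m}\le 1/n. \tag{7}$$

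The first lemma is a weighted form of a moment bound of Taqqu (1977). For smooth functions it has a short proof.

**Lemma 4.1** *Let $F$ satisfy the smoothness and growth conditions in (A2). Let $j\ge0$, $j\alpha<1$, and $EF^{(i)}(\xi_1)=0$ for $0\le i<j$. For each $s\ge2$ there is a constant $C$ such that, for all $M\ge1$ and $|t_k|\le1$,*

$$\Big\|\frac1M\sum_{k=1}^Mt_kF(\xi_k)\Big\|_s\le CM^{-j\alpha/2}.$$

*Proof* Regard the average as a function $U$ of a standard Gaussian vector. The Gaussian Poincaré inequality $\|U-EU\|_s\le C_s\|\nabla U\|_s$ holds for functions with values in a Euclidean space, with the Hilbert–Schmidt norm on the right and a constant depending only on $s$ (Pisier, 1986). Since $E\nabla^iU=0$ for $i<j$, iteration gives $\|U\|_s\le C\|\nabla^jU\|_s$. Now

$$|\nabla^jU|^2=M^{-2}\sum_{k,k'}t_kt_{k'}F^{(j)}(\xi_k)F^{(j)}(\xi_{k'})\rho(k-k')^j,$$

and the $L^{s/2}$ norm of this sum is at most $CM^{-j\alpha}$. □

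The normalized noise in $S_l$ and its differences are

$$X_l=\frac{\tau^{-m}}N\sum_{k\in\mathbb Z}G(\xi_k)\phi(k/N-l),\qquad Z_l=\Delta^rX_l=\frac{\tau^{-m}}N\sum_{k\in\mathbb Z}G(\xi_k)w(k/N-l),$$

where $w=\sum_{i=0}^r(-1)^{r-i}\binom ri\phi(\cdot-i)$. By Lemma 4.1 they have bounded moments of every order. Note that $\sum_kw(k/N)=0$ and $\bar\phi:=N^{-1}\sum_k\phi(k/N)\to1$. The polynomial

$$A(u)=\sum_{j=m}^DJ(j)\tau^{j-m}\frac{u^j}{j!}$$

has bounded coefficients.

A *graph* on $s$ vertices is an array $\Gamma=(e_{ij})_{1\le i<j\le s}$ of nonnegative integer edge multiplicities. Let $\mathbb G_s$ be the finite set of graphs with all degrees in $[1,D]$, and put $A_\Gamma=\prod_iA^{(\deg i)}$. Call $\Gamma\in\mathbb G_s$ *thin* if all $e_{ij}\le m$. The graph with no vertices counts as thin, with $A_\Gamma=1$.

Call a tuple $\mathbf l=(l_1,\dots,l_s)$ of nonnegative integers *separated* if $l_{i+1}-l_i\ge L_1:=L+r+1$ for all $i$. The *symbol* of the product $Z_{l_1}\cdots Z_{l_s}$ is the polynomial $\sum_{\Gamma\in\mathbb G_s}I_N(\Gamma,\mathbf l)A_\Gamma(u)$, where

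$$I_N(\Gamma,\mathbf l)=N^{-s}\sum_{k_1,\dots,k_s}\prod_iw(k_i/N-l_i)\prod_{i<j}\frac{\{N^\alpha\rho(k_j-k_i)\}^{e_{ij}}}{e_{ij}!}.$$

The empty product has symbol 1. Informally, the symbol is the mean of the product after every $\xi_k$ is shifted by $\tau u$. Only the formal definition will be used.

A *local polynomial* $W$ is a linear combination, with bounded coefficients, of a fixed finite set of separated products. Its symbol $\sigma[W]$ is defined by linearity.

**Lemma 4.2** *For every thin $\Gamma_0\in\mathbb G_s$ there is a local polynomial $W$ such that $\sigma[W]=A_{\Gamma_0}+\sum_{\Gamma\in\mathbb G_s}o(1)A_\Gamma$.*

*Proof* The case $s=0$ is trivial. Otherwise, let $k_\Gamma(\mathbf x)=\prod_{i<j}(x_j-x_i)^{-\alpha e_{ij}}$ for $x_1<\dots<x_s$. For separated $\mathbf l$, the Riemann sum $I_N(\Gamma,\mathbf l)$ converges to a positive constant, depending only on $\Gamma$, times

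$$I(\Gamma,\mathbf l)=\int k_\Gamma(\mathbf l+\mathbf x)\prod_iw(x_i)\,d\mathbf x.$$

It suffices to show that the unit vector at $\Gamma_0$ lies in the span of the vectors $I(\cdot,\mathbf l)$. By duality, we must show that

$$\sum_\Gamma\lambda_\Gamma I(\Gamma,\mathbf l)=0\quad\text{for all separated }\mathbf l \tag{8}$$

implies $\lambda_{\Gamma_0}=0$.

We first remove $w$. The gamma integral gives $k_\Gamma(\mathbf x)=\int e^{\langle\mathbf x,\mathbf y\rangle}\mu_\Gamma(d\mathbf y)$. Here $\mu_\Gamma$ is a positive multiple of the image of $\prod_{e_{ij}>0}t_{ij}^{\alpha e_{ij}-1}dt_{ij}$, $t_{ij}>0$, under the map

$$y_i=\sum_{j>i}t_{ij}-\sum_{j<i}t_{ji},$$

with $t_{ij}=0$ for absent edges. This measure is carried by the cone on which $\sum_iy_i=0$ and all $\eta_i:=y_1+\dots+y_i$ are nonnegative. On that cone, $\langle\mathbf l,\mathbf y\rangle=-\sum_{i<s}(l_{i+1}-l_i)\eta_i$.

Put $\tilde w(y)=\int w(x)e^{xy}dx$. The signed measure

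$$e^{-L_1\sum_{i<s}\eta_i}\prod_i\tilde w(y_i)\sum_\Gamma\lambda_\Gamma\mu_\Gamma(d\mathbf y)$$

is finite, because the integrals defining $I$ converge absolutely. By (8), it annihilates every monomial in the coordinates $e^{-\eta_1},\dots,e^{-\eta_{s-1}}\in(0,1]$. It is therefore zero, by the Weierstrass theorem.

The entire function $\tilde w$ is not identically zero, so its zeros are countable. As no vertex is isolated, each set $\{y_i=\text{const}\}$ is $\mu_\Gamma$-null. Hence $\sum\lambda_\Gamma\mu_\Gamma=0$, and so

$$\sum_\Gamma\lambda_\Gamma k_\Gamma(\mathbf x)=0,\qquad x_1<\dots<x_s. \tag{9}$$

For each $i<j$, continue (9) analytically along a loop in $\mathbb C^s$, avoiding all diagonals, on which $x_j-x_i$ has winding number one and the other differences have winding number zero. This multiplies $k_\Gamma$ by $\exp(-2\pi\mathrm i\alpha e_{ij})$. Repeating the loops and taking linear combinations separates the terms with different multipliers. Thus (9) remains true when the sum is restricted to graphs with $\alpha(e_{ij}-e^0_{ij})\in\mathbb Z$ for all $i<j$, where $\Gamma_0=(e^0_{ij})$.

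Since $0\le\alpha e_{ij}^0\le m\alpha<1$, every such graph has $e_{ij}\ge e^0_{ij}$ for all $i<j$. All of them except $\Gamma_0$ therefore have more edges than $\Gamma_0$. Replacing $\mathbf x$ by $t\mathbf x$ and comparing orders as $t\to\infty$ gives $\lambda_{\Gamma_0}=0$. □

Symbols involve only derivatives of $A$. The next lemma recovers $A$ itself.

**Lemma 4.3** *There is a local polynomial $W$ with $\sigma[W]\equiv\Lambda^{-1}\bar\phi A \pmod{u^{K+1}}$.*

*Proof* We compute modulo $u^{K+1}$. Give the monomial $\prod_iA^{(j_i)}$, $1\le j_i\le D$, the weight $\sum_ij_i$. Let $\mathcal E$ consist of the linear combinations, with bounded coefficients, of fixed finite sets of monomials of even weight, the monomial 1 included. Define $\mathcal O$ in the same way with odd weight. Products in these classes follow the usual parity rules.

Put $B=(A^{(m)})^2$. We have $B(0)=J(m)^2>0$ and $(B-B(0))^{K+1}\equiv0$. By the binomial series, $B^{-1}$ and $1/A^{(m)}$ are congruent to fixed polynomials in $B$, and so belong to $\mathcal E$.

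*Step 1: every element of $\mathcal E$ is congruent to the symbol of a local polynomial.* Take a monomial $M=\prod_iA^{(j_i)}$ of weight $2h$. Give vertex $i$ exactly $j_i$ half-edges, and pair the half-edges arbitrarily. For each pair, introduce two new vertices, attach one half-edge to each, and join the new vertices by $m-1$ edges. This produces a thin graph with $A_\Gamma=MB^h$.

Adding two further vertices joined by $m$ edges multiplies $A_\Gamma$ by $B$. Since $B^{-h}$ is congruent to a polynomial in $B$, the monomial $M$ is congruent to a fixed combination of polynomials $A_\Gamma$ with $\Gamma$ thin.

The relations $\{(A^{(j)})^2-A^{(j)}(0)^2\}^{K+1}\equiv0$ reduce all exponents below $2K+2$, with bounded coefficients and without changing parity. So there are finitely many thin graphs $\Gamma_1,\dots,\Gamma_t$ such that every element of $\mathcal E$ is congruent to a bounded combination of the $A_{\Gamma_j}$.

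Every $A_\Gamma$ lies in $\mathcal E$, since the degrees of a graph have an even sum. Lemma 4.2 therefore gives local polynomials $W^{[i]}$ with

$$\sigma[W^{[i]}]\equiv A_{\Gamma_i}+\sum_{j=1}^to(1)A_{\Gamma_j},\qquad 1\le i\le t.$$

The coefficient matrix tends to the identity, and inverting it completes Step 1. It remains to prove that $\Lambda^{-1}A\in\mathcal E$.

*Step 2: the case $m\ge2$.* Expand $A^{(m-1)}(0)=0$ by Taylor's formula about $u$. This shows that $z=u$ is a fixed point of

$$\Psi(z)=B^{-1}A^{(m)}\Big\{A^{(m-1)}+\sum_{k\ge2}A^{(m-1+k)}\frac{(-z)^k}{k!}\Big\},$$

where all derivatives are evaluated at $u$. Because $m-1\ge1$, counting weights shows that $\Psi$ maps $\mathcal O$ into $\mathcal O$. If $z-u$ is divisible by $u^i$, $1\le i\le K$, then $\Psi(z)-u$ is divisible by $u^{i+1}$. Iterating $K$ times from $z=0$ gives $u\in\mathcal O$. Expanding $A(0)=0$ about $u$ now yields

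$$A=-\sum_{k\ge1}A^{(k)}\frac{(-u)^k}{k!}\in\mathcal E.$$

*Step 3: the case $m=1$.* Here $A^{(j)}\in\mathcal E$ for all $j\ge1$, since for odd $j$ we may write $A^{(j)}\equiv(A^{(j)}A')(1/A')$. Consider the fixed polynomial $a(t)=\sum_{j=1}^DJ(j)t^j/j!$, for which $A^{(j)}(u)=\tau^{j-1}a^{(j)}(\tau u)$.

At zero, $a'-J(1)$ vanishes to order exactly $d-1$, and $a^{(j)}$ vanishes to order exactly $d-j$ for $2\le j\le d-1$. So the polynomials

$$\{a'-J(1)\}^i,\qquad \{a'-J(1)\}^ia^{(j)},\qquad i\ge0,\ 2\le j\le d-1,$$

have every order of vanishing $0,1,2,\dots$. Hence $a$ is a fixed finite combination of them modulo $t^{K+1}$.

At $t=\tau u$ we have $a'-J(1)=A'-J(1)\in\mathcal E$ and $\tau^{d-2}a^{(j)}=\tau^{d-1-j}A^{(j)}\in\mathcal E$. It follows that $\Lambda^{-1}A(u)=\tau^{d-2}a(\tau u)\in\mathcal E$. □

From now on $W$ is the polynomial of Lemma 4.3, and $W_l$ is obtained from it by replacing each $Z_i$ with $Z_{l+i}$.

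**Lemma 4.4** *Let $U_l=\Lambda^{-1}X_l-W_l$. There is a fixed $\eta>0$ such that*

$$|EU_0U_l|\le C(1+l)^{-1-\eta}+C/n,\qquad l\ge0.$$

*Proof* For bounded $l$, use the moment bounds on $X_l$ and $Z_l$.

Next let $s$ be fixed, and let $k_1,\dots,k_s$ be at mutual distances at least $N$. Write $\rho_{ij}=\rho(k_i-k_j)=O(\tau^2)$ for $i\ne j$. For $0\le\theta\le1$, let $\Phi(\theta)$ be the mean of $\prod_iG(y_i)$ when $\mathbf y$ is centred Gaussian with unit variances and correlations $\theta\rho_{ij}$. Gaussian interpolation gives

$$\Phi^{(t)}(\theta)=E\Big[\Big(\sum_{i<j}\rho_{ij}\partial_i\partial_j\Big)^t\prod_iG(y_i)\Big]=O(\tau^{2t}).$$

Expand $\tau^{-ms}\Phi(1)$ about $\theta=0$ to a fixed order exceeding $sD$, so large that the remainder is $O(1/n)$. The terms are indexed by graphs, and the term of $\Gamma$ is

$$\prod_iJ(\deg i)\tau^{\deg i-m}\prod_{i<j}\frac{(N^\alpha\rho_{ij})^{e_{ij}}}{e_{ij}!}.$$

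Every factor is bounded, because $J(j)=0$ for $j<m$. By (7), a graph with a degree above $D$ contributes $O(1/n)$. Thus, uniformly in the indices,

$$\tau^{-ms}E\prod_iG(\xi_{k_i})=\exp\Big(\sum_{i<j}N^\alpha\rho_{ij}\partial_i\partial_j\Big)\prod_iA(u_i)\Big|_{\mathbf u=0}+O(1/n). \tag{10}$$

For $l$ above a fixed constant, (10) applies to the product of a term of $U_0$ and a term of $U_l$. Let $\mathcal I$ and $\mathcal I'$ index the factors of these two terms. By (A1), for $i\in\mathcal I$ and $j\in\mathcal I'$,

$$N^\alpha\rho_{ij}=\varrho_l+O(l^{-1-\alpha}),\qquad \varrho_l:=N^\alpha\rho(lN)=O(l^{-\alpha}).$$

The main term of (10) is a polynomial, with bounded degree and coefficients, in the bounded variables $N^\alpha\rho_{ij}$. Replacing the cross variables by $\varrho_l$ therefore costs $O(l^{-1-\alpha})$. The cross part of the operator becomes

$$\exp\Big\{\varrho_l\Big(\sum_{i\in\mathcal I}\partial_i\Big)\Big(\sum_{j\in\mathcal I'}\partial_j\Big)\Big\},$$

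and each of these two sums is differentiation along a diagonal $u_i=u$.

Now sum over the indices with their weights. On the diagonal, the part of the operator within $\mathcal I$ produces the symbol of the corresponding separated product, since graphs with an isolated vertex drop out by $\sum_kw(k/N)=0$. For the term $X_0$ it produces $\bar\phi A$. The same holds for $\mathcal I'$. With $\sigma=\Lambda^{-1}\bar\phi A-\sigma[W]$, we obtain

$$EU_0U_l=\sum_{k\ge0}\frac{\varrho_l^k}{k!}\,\sigma^{(k)}(0)^2+O(l^{-1-\alpha}+1/n).$$

The polynomial $\sigma$ has bounded degree and coefficients, and $\sigma^{(k)}(0)=0$ for $k\le K$. The sum is thus $O(l^{-(K+1)\alpha})$, and (7) completes the proof. □

Fix an integer $L_2\ge L$ so large that $W_l$ involves only $\xi_1,\dots,\xi_n$ when $0\le l\le P-L_2$. For these $l$,

$$S_l=s_l(g)+\tau^mX_l,\qquad s_l(g)=\frac1N\sum_{k=1}^{LN}g\Big(\frac lP+\frac kn\Big)\phi(k/N). \tag{11}$$

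**Lemma 4.5** *Let $Q\to\infty$ with $Q\le P$. For each $x\in[0,1]$ there are weights $\kappa_l(x)=O(Q/P)$, carried by $O(P/Q)$ consecutive integers in $[0,P-L_2]$, such that*

$$\sup_{g\in\mathcal F}\Big|\sum_l\kappa_l(x)s_l(g)-g(x)\Big|\le CQ^{-r}.$$

*All bounds are uniform in $x$.*

*Proof* Let $M=\lceil P/Q\rceil$. Among the integers $l_0$ with $[l_0,l_0+rM-1]\subset[0,P-L_2]$, choose one nearest to $Px$. Then $z=(Px-l_0)/M$ is bounded.

For $0\le i<r$, the average of $s_l(g)$ over $l_0+iM\le l<l_0+(i+1)M$ equals

$$\int g\Big(\frac{l_0+M(i+y)}P\Big)\mu(dy),$$

where $\mu$ is a signed measure on $[0,L+1]$ that does not depend on $i$, has bounded total variation, and has mass $\bar\phi$.

On polynomials $R$ of degree below $r$, the map $R\mapsto\int R(\cdot+y)\mu(dy)$ is triangular, with bounded entries and diagonal $\bar\phi$. Its inverse is therefore bounded. Lagrange interpolation at $0,\dots,r-1$ then gives bounded numbers $c_i(z)$ with

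$$R(z)=\sum_{i<r}c_i(z)\int R(i+y)\mu(dy)$$

for all such $R$. Put $\kappa_l(x)=c_i(z)/M$ on the $i$th group of indices. These weights are exact for polynomials of degree below $r$, and Taylor's formula at $x$ gives the bound. □

We turn to the lower bound. The idea is to imitate a change in $g$ by a perturbation of $\xi=(\xi_1,\dots,\xi_n)$ that has the same first-order effect on every $S_l$. The use of Gaussian integration by parts to represent a score follows Gobet (2001).

Let $\varphi=(\varphi_1,\dots,\varphi_\nu)^\top$ be a basis of the span of the functions $\phi(\cdot+i)$, $0\le i<L$, on $(0,1]$. For $y\in\mathbb R^n$ put

$$\Pi_ly=\frac1N\sum_{k=1}^Ny_{lN+k}\,\varphi(k/N),\qquad0\le l<P.$$

We call $\{lN+1,\dots,lN+N\}$ the $l$th cell. Each $S_l$ is a linear function of $\Pi Y=(\Pi_0Y,\dots,\Pi_{P-1}Y)$. So it is enough to prove the lower bound for estimators based on $\Pi Y$.

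Let $\Sigma$ be the covariance matrix of $\xi$, and let $|y|_*^2=y^\top\Sigma^{-1}y$. Extend $y$ by zero, and write $\hat y$ for its Fourier transform. By Parseval's identity and the Cauchy–Schwarz inequality,

$$|y|_*^2=\sup_z\frac{\langle y,z\rangle^2}{z^\top\Sigma z}\le C\int_{-\pi}^\pi\frac{|\hat y|^2}{f}.$$

Since $(M|\lambda|)^{1-\alpha}\le1+M^2\lambda^2$, condition (A1) gives, for every $M>0$,

$$|y|_*^2\le CM^{\alpha-1}\sum_{k\in\mathbb Z}\big\{y_k^2+M^2(y_{k+1}-y_k)^2\big\}. \tag{12}$$

Choose $\nu$ points of $(0,1)$ at which the values of $\varphi$ are linearly independent, and let $T=40\nu D$. Take nonzero, nonnegative functions $\gamma_a\in C_c^\infty(0,1)$, $1\le a\le T\nu$, with disjoint supports. Arrange them in $T$ groups of size $\nu$, each group having one function supported near each chosen point. If the supports are close enough to these points, then in every group the vectors $\int\gamma_a^m\varphi$ are linearly independent.

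Let $\gamma_{la}\in\mathbb R^n$ have entries $\tau\gamma_a(k/N-l)$. By (12) with $M=N$,

$$\Big|\sum_{l,a}z_{la}\gamma_{la}\Big|_*^2\le C\sum_{l,a}z_{la}^2. \tag{13}$$

Write $\partial_V$ for the derivative in $\xi$ along a vector field $V$, and $\partial_{la}$ for the derivative along $\gamma_{la}$. Put $F_l=\tau^{-m}\Pi_lG(\xi)$, with $G$ applied to each coordinate. Let $\mathsf M_l$ be the $\nu\times T\nu$ matrix with columns

$$\partial_{la}F_l=\frac{\tau^{1-m}}N\sum_{k=1}^NG'(\xi_{lN+k})\,(\gamma_a\varphi)(k/N), \tag{14}$$

and let $\Theta_l=\det(\mathsf M_l\mathsf M_l^\top)$. Lemma 4.1, applied to $G'$ and $G''$, shows that $\mathsf M_l$ and $\partial_{la}\mathsf M_l$ have bounded moments of every order.

The next proof uses the inequality of Carbery and Wright (2001): a nonzero polynomial $R$ of degree at most $k$ in a standard Gaussian vector satisfies $\Pr(|R|\le t\|R\|_2)\le Ckt^{1/k}$. Applying it to many blocks to gain negative moments is a device also used by Hu, Nualart, Tindel and Xu (2015).

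**Lemma 4.6** *Uniformly in $l$, $\Pr(\Theta_l\le t)\le Ct^{20}$ for all $t\ge1/n$.*

*Proof* By (13), the matrix $\Sigma-c_1^2\sum_a\gamma_{la}\gamma_{la}^\top$ is nonnegative definite for a fixed $c_1>0$. We may thus write

$$\xi=\xi'+c_1\sum_a\zeta_a\gamma_{la},$$

where the $\zeta_a$ are independent standard normal variables, independent of the Gaussian vector $\xi'$. Since the supports are disjoint, column $a$ of $\mathsf M_l$ depends only on $\xi'$ and $\zeta_a$.

Replace that column by its Taylor polynomial of degree $D$ in $\zeta_a$. The error is $O(\tau^{D+2-m})=O(1/n)$ in every $L^s$. Let $R_i$ be the determinant of the columns in group $i$, and $\tilde R_i$ the determinant after this replacement. By Hölder's and Markov's inequalities, $\max_i|R_i-\tilde R_i|\le n^{-1/2}$ outside an event of probability $O(n^{-20})$.

Given $\xi'$, the $\tilde R_i$ are independent polynomials of degree at most $\nu D$. The coefficient in $\tilde R_i$ of $\prod_a\zeta_a^{m-1}$, with $a$ running over group $i$, is a fixed nonzero multiple of the determinant with columns

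$$\frac1N\sum_{k=1}^NG^{(m)}(\xi'_{lN+k})\,(\gamma_a^m\varphi)(k/N).$$

Replacing $\xi'$ by $\xi$ changes these columns by $O(\tau)$ in every $L^s$. By Lemma 4.1 with $j=1$, so does then replacing $G^{(m)}$ by its mean $J(m)$. The resulting Riemann sums tend to the linearly independent vectors $J(m)\int\gamma_a^m\varphi$.

As $\tau\le n^{-\delta\alpha/2}$, all $T$ coefficients have modulus at least $c$, outside an event that depends only on $\xi'$ and has probability $O(n^{-20})$. Off that event the conditional $L^2$ norms of the $\tilde R_i$ are bounded below, since norms on a fixed finite-dimensional space of polynomials are equivalent.

The Cauchy–Binet formula gives $\Theta_l\ge\max_iR_i^2$. For $t\ge1/n$, conditional independence and the Carbery–Wright inequality therefore yield

$$\Pr(\Theta_l\le t)\le\Pr\big(\max_i|\tilde R_i|\le2t^{1/2}\big)+Cn^{-20}\le Ct^{T/(2\nu D)}+Cn^{-20}\le Ct^{20}.\qquad\square$$

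For a smooth vector field $V$ put $\mathcal D(V)=V^\top\Sigma^{-1}\xi-\operatorname{div}V$. We use the standard identities

$$E\,\partial_VF=E[F\,\mathcal D(V)],\qquad E\,\mathcal D(V)^2=E|V|_*^2+E\sum_{k,k'}\frac{\partial V_k}{\partial\xi_{k'}}\frac{\partial V_{k'}}{\partial\xi_k}; \tag{15}$$

see Nualart (2006, Sect. 1.3). They hold when $F$, $V$ and their derivatives grow at most exponentially, as is the case below for each $n$.

Fix $h\in C_c^\infty(0,1)$ with $\int h^2=1$.

**Lemma 4.7** *Suppose that $m\ge2$, or that $m=1$ and $(d-1)\alpha<1$. For integers $0\le j<Q\le P$, let $\mathbf h=(h(Qx_k-j))_{k\le n}$. There are a smooth function $\omega(\xi)\in[0,1]$ with $E\omega\ge1/2$ and a smooth vector field $V$ such that*

$$\partial_V\,\Pi G(\xi)=\Pi\mathbf h\quad\text{on }\{\omega>0\}, \tag{16}$$

$$E\,\mathcal D(\omega V)^2\le C\Big\{\Big(\frac nQ\Big)^{m\alpha}+\frac P{Qv}\Big\}. \tag{17}$$

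*Proof* Let $V_0=\mathbf h/J(1)$ if $m=1$, and $V_0=0$ otherwise. By (12) with $M=n/Q$,

$$E\,\mathcal D(V_0)^2=|V_0|_*^2\le C(n/Q)^{m\alpha}.$$

The part of the required change that $V_0$ does not produce is $y_l=\tau^{-m}\Pi_l\mathbf h-\partial_{V_0}F_l$. It vanishes for all but at most $3P/Q$ cells. We claim that, for every $s$,

$$\|y_l\|_s+\|\partial_{la}y_l\|_s\le Cv^{-1/2}. \tag{18}$$

For $m\ge2$ this holds because $y_l$ is deterministic and $\tau^{-m}=v^{-1/2}$. For $m=1$,

$$y_l=-\frac1{\tau J(1)N}\sum_{k=1}^N\{G'(\xi_{lN+k})-J(1)\}\,\mathbf h_{lN+k}\,\varphi(k/N).$$

Apply Lemma 4.1 to $G'-J(1)$ with index $d-1$, and to $G''$ with index $d-2$. Both norms in (18) are then $O(\tau^{d-2})=O(v^{-1/2})$. This is the only use of $(d-1)\alpha<1$. It needs $J(2)=\dots=J(d-1)=0$, but not $J(d)\neq0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\chi_1(t)=\chi(2nt)/t$, with $\chi_1(0)=0$. Writing adj for the adjugate, define

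$$z_l=\chi_1(\Theta_l)\,\mathsf M_l^\top\operatorname{adj}(\mathsf M_l\mathsf M_l^\top)\,y_l,\qquad V_1=\sum_{l,a}z_{la}\gamma_{la},$$

$$V=V_0+V_1,\qquad \omega=\prod_l\chi(n\Theta_l).$$

If $\omega>0$, then $\chi_1(\Theta_l)=1/\Theta_l$ for every $l$, so that $\partial_{V_1}F_l=\mathsf M_lz_l=y_l$. This proves (16). Lemma 4.6 gives $\Pr(\omega\ne1)\le CPn^{-20}$, whence $E\omega\ge1/2$.

We have $|\chi_1(t)|\le t^{-1}$ and $|\chi_1'(t)|\le Ct^{-2}$, and both functions vanish for $t\le1/(2n)$. Lemma 4.6 implies $E[\Theta_l^{-16};\,\Theta_l\ge1/(2n)]\le C$. Thus $\chi_1(\Theta_l)$ and $\chi_1'(\Theta_l)$ are bounded in $L^8$. By (18) and Hölder's inequality,

$$\|z_l\|_4+\|\partial_{la}z_l\|_4\le Cv^{-1/2}.$$

The vector $z_l$ depends only on the coordinates in cell $l$, and it vanishes when $y_l$ does. Hence (13) and (15) give

$$E\,\mathcal D(V_1)^2=E|V_1|_*^2+\sum_l\sum_{a,a'}E[\partial_{la}z_{la'}\,\partial_{la'}z_{la}]\le\frac{CP}{Qv}.$$

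Finally, $\mathcal D(\omega V)=\omega\mathcal D(V)-\partial_V\omega$. By (14), $\partial_{V_0}\mathsf M_l$ has bounded moments, so $\|\partial_V\Theta_l\|_3\le C(1+v^{-1/2})$. Therefore

$$\|\partial_V\omega\|_2\le Cn\sum_l\Pr(\Theta_l\le2/n)^{1/6}\,\|\partial_V\Theta_l\|_3\le C(1+v^{-1/2}).$$

Since $Q\le P\le n$, these estimates prove (17). □

*Proof of Theorems 3.1 and 3.2* We first show that $\mathcal R_n\asymp P_*^{-2r}$.

*Upper bound.* Use $\tilde g_0$ from (4) with $Q=\min(P,P_0)$. Its stochastic part at $x$ is a weighted sum of $O(n/Q)$ consecutive errors, with weights $O(Q/n)$. By Lemmas 4.1 and 4.5, its MISE is at most

$$C\{Q^{-2r}+(Q/n)^{m\alpha}\}\le CQ^{-2r}.$$

This is the required bound unless both $P>P_0$ and $P_1>P_0$. In that case $\tau^{-m}P^{-r}\le1$. Hence $v\ge P^{-2r}$, so that $P_1\le P$ and $P_*=P_1$.

We then use $\tilde g_1$ with $Q=P_1$. By (11),

$$|\hat Z_l-Z_l|=\tau^{-m}|\Delta^rs_l(g)|\le C\tau^{-m}P^{-r}\le C$$

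for all indices that occur. Since the $Z_l$ have bounded moments, it follows that $\|\hat W_l-W_l\|_2\le C\tau^{-m}P^{-r}$. Moreover,

$$S_l-v^{1/2}\hat W_l=s_l(g)+v^{1/2}U_l-v^{1/2}(\hat W_l-W_l).$$

The sequence $\{U_l\}$ is stationary, so Lemmas 4.4 and 4.5 give, uniformly in $x$ and $g\in\mathcal F$,

$$E\{\tilde g_1(x)-g(x)\}^2\le C\big(P_1^{-2r}+vP_1/P+\Lambda^2P^{-2r}\big).$$

The second term equals the first. For the third, use $n^{m\alpha}\le P_1^{2r+m\alpha}$ to get

$$\Lambda^2=v\tau^{-2m}=PP_1^{-2r-1}(n/P)^{m\alpha}\le(P/P_1)^{1-m\alpha}\le(P/P_1)^{2r}.$$

Thus $\mathcal R_n\le CP_*^{-2r}$.

*Lower bound.* A fixed $(\nu+1)$-dimensional subspace of $C_c^\infty(0,1)$ contains a function $h_N$ with $\int h_N^2=1$ and $\sum_{k=1}^N(h_N\varphi)(k/N)=0$. Its $C^r$ norm is bounded. For small $c$, the function $cP^{-r}\sum_{l=0}^{P-1}h_N(Px-l)$ belongs to $\mathcal F$ and has squared $L^2$ norm $c^2P^{-2r}$. It gives $\Pi Y$ the same law as $g=0$ does. Hence $\mathcal R_n\ge cP^{-2r}$, which settles the case $\max(P_0,P_1)>P$.

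Otherwise let $Q=\lceil\max(P_0,P_1)\rceil\le P$. We follow the proof of the van Trees inequality (Gill and Levit, 1995), inserting the weight $\omega$. Let

$$g_\theta(x)=\sum_{j=0}^{Q-1}\theta_jh(Qx-j),$$

where the $\theta_j/(c_2Q^{-r})$ are independent of each other and of $\xi$, with density $\cos^2(\pi t/2)$ on $[-1,1]$. For a small fixed $c_2$, every $g_\theta$ lies in $\mathcal F$. The logarithmic derivative $\ell$ of the density of $\theta_j$ satisfies $E\ell(\theta_j)^2\le CQ^{2r}$.

For an estimator $\tilde g$ of finite risk, put $\tilde\theta_j=Q\int\tilde g(x)h(Qx-j)\,dx$. Bessel's inequality gives

$$\int(\tilde g-g_\theta)^2\ge Q^{-1}\sum_j(\tilde\theta_j-\theta_j)^2. \tag{19}$$

Suppose first that $\tilde\theta_j$ is a smooth, compactly supported function of $\Pi Y$. By (16), $\omega\,\partial\tilde\theta_j/\partial\theta_j=\partial_{\omega V}\tilde\theta_j$. Integrating by parts in $\theta_j$, and then in $\xi$ by (15), we obtain

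$$-E[\omega(\tilde\theta_j-\theta_j)\ell(\theta_j)]=E\,\partial_{\omega V}\tilde\theta_j-E\omega=E[(\tilde\theta_j-\theta_j)\mathcal D(\omega V)]-E\omega.$$

The Cauchy–Schwarz inequality and (17) now give

$$\frac14\le C\,E(\tilde\theta_j-\theta_j)^2\Big\{\Big(\frac nQ\Big)^{m\alpha}+\frac P{Qv}+Q^{2r}\Big\}\le CQ^{2r}E(\tilde\theta_j-\theta_j)^2,$$

where the last step uses $Q\ge P_0$ and $Q\ge P_1$. Smooth, compactly supported functions are dense in $L^2$ of the law of $\Pi Y$, so the bound holds for every $\tilde\theta_j$. With (19), it gives $\mathcal R_n\ge cQ^{-2r}\ge cP_*^{-2r}$.

*Conclusion.* We have proved that

$$\mathcal R_n\asymp P^{-2r}+\min(P_0^{-2r},P_1^{-2r}).$$

For $m=1$ this is (5). The remaining assertions of Theorem 3.1 follow from $n^\beta\ge P_0$ and

$$(P_1/P_0)^{2r+1}=(P/n^\beta)^{1+(d-2)\alpha}.$$

For $m\ge2$ we have $P_1^{2r+1}=P^{1-m\alpha}P_0^{2r+m\alpha}$, so $P_1$ lies between $P$ and $P_0$. Therefore $P_*=\min(P,P_1)$, which gives (6). □
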